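# Exact Entanglement Rates for the Coordination of Predictable Nonlocal Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many qubits a source must send to two receivers so that they can reproduce many copies of a Bell correlation. We assume that the question distribution is connected and that the correlation is *predictable*: one receiver's answers can be inferred from the other's quantum system. This covers synchronous correlations, perfect strategies of projection and linear system games, and optimal strategies of XOR games. No rigidity is assumed. We obtain (1) a single-letter formula for the trade-off between qubits and common randomness; (2) for games whose optimal correlations are predictable, the amortized cost of approaching the optimal winning probability, which is exactly $\log d^*$ qubits per round, where $d^*$ is the least dimension of an optimal one-round strategy; and (3) an exponential strong converse below $\log d^*$, when the two players' questions are also independent. It follows that the cost can be infinite, and that its finiteness is undecidable.

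## I. Introduction

In a coordination problem, the nodes of a network must behave jointly in a prescribed way, and one asks which resources this takes [1]. We study the broadcast network of Nator and Pereg [2]. Alice sends quantum systems to Bob and Charlie, at $Q_1$ and $Q_2$ qubits per round. The receivers get question sequences $X^n$ and $Y^n$, which Alice does not know. They answer with $B^n$ and $C^n$, without communicating. The answers should look like $n$ independent uses of a given correlation $P(b,c|x,y)$. When $P$ wins a nonlocal game, the optimal rate is the number of qubits per question needed to play that way.

*Classical coordination.* With no questions, and with bits in place of qubits, the optimal rate is Wyner's common information [3]. This is the minimum of $I(U;BC)$ over all $U$ that make $B$ and $C$ conditionally independent.

*Quantum coordination.* Theorem 3 of [2] states the rates $Q_1\ge H(B|X)$ and $Q_2\ge H(C|Y)$ for targets that are pure states given the questions (see also the review [4]). Section III of [2] applies these rates to games, whose answers are classical. That application would bound the cost of every game by its answer length. It does not hold, as Examples 2 and 3 below show.

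*Entanglement in repeated games.* The closest earlier results are the following.

1. **Exact play.** The algebra of a product of synchronous games is the tensor product of their algebras [5]. Hence the least dimension of a perfect strategy is multiplicative, if no error is allowed. A multiplicative dimension bound for exact correlations, not tight in general, appears in [6].
2. **Parallel self-testing.** For particular rigid games, such as CHSH and the magic square, near-optimal play of $n$ copies forces the expected number of EPR pairs [7], [8]. The error must vanish polynomially in $n$.
3. **Noise-tolerant bounds.** Arnon-Friedman and Yuen [9] show that a quantum advantage in $n$ copies of a game requires $cn$ ebits. The constant $c$ is small, and it does not reflect the entanglement needed for one copy.
4. **Parallel repetition.** Winning a fraction of rounds above the quantum value is exponentially unlikely [10], [11]. These theorems place no limit on the entanglement. Exact thresholds with strong converses are known for a different resource, communication [12].

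There are two obstacles to an exact rate. First, the measurement in one round may depend on all $n$ questions, so once errors are allowed the rounds need not act on separate tensor factors. Second, the entanglement needed per round can far exceed the answer length, so it cannot be read from the entropy of the answers.

*Contributions.* For a predictable correlation and a connected question distribution, we show that coordination with common randomness (CR) at rate $R_0$ is possible exactly when

$$Q_j\ge \mathbb E\log d_U,\qquad Q_j+R_0\ge \mathbb E\log d_U+I(U;BC|XY),\qquad j=1,2,$$

for some way of writing $P$ as a mixture of strategies $P_U$ of dimension $d_U$. For predictable games, it follows that block coding saves nothing as the winning probability tends to its optimum. For independent questions we prove an exponential strong converse. Together with Slofstra's results [13], the formula shows that the rate is uncomputable.

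The converse turns Bob's device into a dense-coding encoder [14]. We hide a small random set of his questions. The resulting averaged measurement acts on a typical round as an ideal one-round measurement, times an operator that almost commutes with that round. This remains true when the measurement is repeated any fixed number of times. Reading the repeated outcomes in the Fourier basis then conveys $2\,\mathbb E\log d_U$ bits per round through Bob's system.

Several ingredients come from earlier work. Traces describe synchronous strategies [15], and consistent measurements almost commute with the state [16], [17]. Square roots of averaged measurements are used in parallel repetition [18]. The ergodicity of repeated measurements is studied in [19]. The reduction in the strong converse adapts [20] and [21].

Section II gives the model and the rate region, and Section III gives the results on games. Section IV proves the central entropy bound. Sections V and VI derive the theorems from it.

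## II. Model Definitions and Results

Logarithms are in base 2, and $h$ is the binary entropy. The question and answer alphabets $\mathcal X,\mathcal Y,\mathcal B,\mathcal C$ are finite. Questions are drawn from a distribution $p(x,y)$ with positive marginals.

We assume throughout that $p$ is **connected**: the bipartite graph with edges $\{(x,y):p(x,y)>0\}$ is connected. Correlations are specified on these edges. We write $\mathsf H(P)$ for $H(BC|XY)$ under the law $pP$.

A *strategy of dimension $d$* consists of a state on $\mathbb C^d\otimes\mathbb C^d$ and POVMs $\{F^x_b\}_b$ and $\{G^y_c\}_c$. Let $\mathcal P_d$ be the compact set of resulting correlations, and let $\mathcal P$ be the closure of $\bigcup_d\mathcal P_d$.

### A. Broadcast network

**Definition 1.** A code of length $n$ with rates $(R_0,Q_1,Q_2)$ consists of:

- a random variable $W$ with at most $2^{nR_0}$ values, known to all three parties;
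- states $\rho^w_{M_1M_2}$ with $\dim M_j\le 2^{nQ_j}$;
- POVMs $\{F^{w,x^n}_{b^n}\}$ on $M_1$ and $\{G^{w,y^n}_{c^n}\}$ on $M_2$.

Alice prepares $\rho^W$ and sends $M_1$ to Bob and $M_2$ to Charlie. The questions $(X^n,Y^n)\sim p^n$ are independent of $W$. Each receiver measures according to $W$ and his own questions. Let $\widehat P$ be the resulting law of $(X^n,Y^n,B^n,C^n)$.

**Definition 2.** A triple $(R_0,Q_1,Q_2)$ is *achievable* for $P$ if, for all $\varepsilon,\delta>0$ and all large $n$, some code with rates $(R_0+\delta,Q_1+\delta,Q_2+\delta)$ satisfies $\|\widehat P-(pP)^{\otimes n}\|_1\le\varepsilon$.

The setting of [2] with classical answers has no CR. Our codes use none when $R_0=0$, so Theorem 1 covers it.

### B. Predictable correlations

**Definition 3.** A correlation $P\in\mathcal P$ is *predictable* if there are self-adjoint noncommutative polynomials $f_{x,b}$ in Charlie's measurement operators with the following property. For every sequence of finite-dimensional strategies, with pure states $\psi$ and projective measurements, whose correlations converge to $P$,

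$$\big\|\big(F^x_b\otimes 1-1\otimes f_{x,b}(G)\big)\psi\big\|\to0\qquad\text{for all }x,b. \tag{1}$$

This condition does not fix the state, the measurements, or the dimension. It holds in two broad cases.

**(a) Answers that are checked.** Suppose that for each $x$ there are an edge $(x,y)$ and a map $\varphi_x$ such that $B=\varphi_x(C)$ with probability one on that edge. Take $f_{x,b}=\sum_{c:\varphi_x(c)=b}G^y_c$. The squared norms in (1) sum over $b$ to $2\Pr[B\ne\varphi_x(C)\mid x,y]$, which tends to zero.

This includes *synchronous* correlations, for which $p(x,x)>0$ for all $x$ and equal questions receive equal answers. It also includes perfect correlations of projection games and of linear system games, with Bob receiving the variable.

**(b) Optimal correlations of XOR games.** The bias operator is $\beta=\sum_{x,y}m_{xy}F_x\otimes G_y$, where $m_{xy}=\pm p(x,y)$ and the observables take values $\pm1$. Let $\beta^*$ be the optimal bias. The dual of Tsirelson's semidefinite program (see [22]) gives vectors $r,r'$ with

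$$\begin{pmatrix}\operatorname{diag}r&-m\\-m^{T}&\operatorname{diag}r'\end{pmatrix}\ge0,\qquad \sum_xr_x+\sum_yr'_y=2\beta^*.$$

Every row of $m$ is nonzero, so $r_x>0$. Taking the Schur complement gives

$$2(\beta^*-\beta)\ \ge\ \sum_x r_x\Big(F_x\otimes1-r_x^{-1}\sum_ym_{xy}\,1\otimes G_y\Big)^2,$$

which implies (1).

### C. The rate region

A *decomposition* of $P$ is a countably valued random variable $U$, together with integers $d_u$ and correlations $P_u\in\mathcal P_{d_u}$, such that $P=\mathbb E P_U$. We take $U$ independent of the questions, so that

$$I(U;BC|XY)=\mathsf H(P)-\mathbb E\,\mathsf H(P_U).$$

**Theorem 1.** Let $p$ be connected and let $P$ be predictable. A triple $(R_0,Q_1,Q_2)$ of finite nonnegative rates is achievable if and only if some decomposition of $P$ satisfies

$$\min(Q_1,Q_2)\ \ge\ \mathbb E\log d_U, \tag{2}$$

$$\min(Q_1,Q_2)+R_0\ \ge\ \mathbb E\log d_U+I(U;BC|XY). \tag{3}$$

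It suffices to consider decompositions in which each $P_u$ uses a maximally entangled state of dimension $d_u$ and projective measurements for Bob.

Section V contains the proof.

**Remark 1.** Continuous mixtures give the same region. For each $d$, Carathéodory's theorem replaces the conditional law of $P_U$ given $d_U=d$ by a finitely supported law with the same means of $P_U$ and $\mathsf H(P_U)$.

**Remark 2.** Connectivity cannot simply be dropped. If both receivers are told, with probability $1/2$, that a round is void, then they need entanglement for only about half of the rounds.

In the next two examples, $X$ and $Y$ are independent and uniform on $\{1,\dots,k\}$. The answers are $B=\phi(X)$ and $C=\phi(Y)$, where $\phi$ is a uniformly random Boolean function. This correlation is synchronous and far from rigid, and $\mathsf H(P)=2-1/k$. Every component $P_u$ is synchronous too. Hence $\mathsf H(P_u)\le\mathsf H(P)$, and $P_u$ is deterministic if $d_u=1$.

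**Example 1 (Three questions).** For $k=3$ and $Q_1=Q_2=Q$, the region is

$$R_0\ge\tfrac53(1-Q).$$

To see this, put $q=\Pr[d_U\ge2]$. Then (2) gives $Q\ge q$, and (3) gives $Q+R_0\ge q+\frac53(1-q)$. These imply the stated bound. It is attained by mixing deterministic strategies with the three Pauli measurements on an EPR pair. Thus one qubit replaces $5/3$ bits of CR.

**Example 2 (Many questions).** Without CR, the optimal rate tends, as $k\to\infty$, to

$$2-\frac1{2\ln2}\approx1.279 .$$

This exceeds $H(B|X)=1$.

By (3), the rate is the least mean of the cost $\log d_u+\mathsf H(P)-\mathsf H(P_u)$. The cost is $2-1/k$ if $d_u=1$, and at least $\log3$ if $d_u\ge3$.

Suppose $d_u=2$. On a maximally entangled state, synchronicity forces Charlie's measurements to be the transposes of Bob's. Replacing a constant measurement by a nontrivial one cannot lower $\mathsf H(P_u)$. So for some Bloch vectors $v_x$,

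$$\mathsf H(P_u)\le 2-\mathbb E\,g(v_X\cdot v_Y),\qquad g(t)=1-h\big(\tfrac{1+t}2\big).$$

The Taylor coefficients of $g$ are nonnegative. Each moment $\mathbb E(v_X\cdot v_Y)^j=\|\mathbb E\,v_X^{\otimes j}\|^2$ can only decrease when the law of $v_X$ is averaged over rotations. Hence $\mathbb E\,g\ge g_0$, where $g_0=\frac12\int_{-1}^1g=1-\frac1{2\ln 2}$. The cost is therefore at least $1+g_0-1/k$. Independent uniform Bloch vectors give a decomposition with mean cost $1+(1-1/k)g_0$.

## III. Nonlocal Games

A game consists of a connected $p$ and a winning condition on $(x,y,b,c)$. Its quantum value $\omega^*$ is the largest winning probability over $\mathcal P$. Let $d^*$ be the least $d$ such that $\omega^*$ is attained in $\mathcal P_d$, with $d^*=\infty$ if there is no such $d$.

We call a game *predictable* if all its optimal correlations in $\mathcal P$ are predictable. By Section II-B, every XOR game is predictable. So is every synchronous, projection, or linear system game with $\omega^*=1$.

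For $\gamma<\omega^*$, let $Q(\gamma)$ be the infimum of $\min(Q_1,Q_2)$ over codes whose expected fraction of won rounds is at least $\gamma$. The length and the amount of CR are unrestricted.

**Theorem 2.** For every predictable game with connected questions,

$$\lim_{\gamma\uparrow\omega^*}Q(\gamma)=\log d^* .$$

The same holds if a code is charged for its entanglement of formation per round instead of its qubits.

The upper bound plays each round separately. The theorem therefore also holds for the worst-round winning probability used in [2].

**Theorem 3.** Consider a predictable game with independent questions, $p=p_Xp_Y$. For every $Q<\log d^*$ there is an $\varepsilon>0$ such that every code, of any length $n$, with $\min(Q_1,Q_2)\le Q$ satisfies

$$\Pr\big[\text{at least }(\omega^*-\varepsilon)n\text{ rounds are won}\big]\le2^{-\varepsilon n}.$$

Both theorems are proved in Section VI.

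**Example 3.** The limit in Theorem 2 is one qubit for CHSH. It is $\log 3$ for the three-dimensional Kochen–Specker game, where $d^*=3$ [23], [24]. It is two qubits for the magic square linear system, where $d^*=4$ (see [25]), although Bob answers with a single bit.

**Corollary 4.** Consider linear system games with uniform independent questions.

1. There is such a game with $\omega^*=1$ for which $Q(\gamma)\to\infty$ as $\gamma\uparrow1$. At every finite rate, the probability of winning all $n$ rounds decays exponentially.
2. It is undecidable whether a given game can be won with per-round probability tending to one at a finite rate. No computable function of the game bounds this rate whenever it is finite.

*Proof.* Slofstra constructs a linear system game with $\omega^*=1$ and no perfect finite-dimensional strategy [13, Theorem 1.1]. He also shows that the existence of a perfect finite-dimensional strategy is undecidable [13, Corollary 1.4]. Apply Theorems 2 and 3. A computable bound on the finite rates would bound $d^*$, and existence in a bounded dimension is decidable by the Tarski–Seidenberg theorem. ∎

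## IV. Entropy Analysis

### A. Conventions and statement

We use the inequalities of Pinsker and Fano, Uhlmann's theorem, and the gentle measurement lemma [26]. We also use the Powers–Størmer inequality $\|\sqrt\sigma-\sqrt{\sigma'}\|_2^2\le\|\sigma-\sigma'\|_1$ [27]. The Alicki–Fannes–Winter (AFW) inequality says that $H(A|R)$ changes by at most $2t\log\dim A+(1+t)h(\frac t{1+t})$ between states at trace distance $t$ [28].

A bipartite vector is identified with a square matrix $\xi$. Bob's operators multiply it on the left. Charlie's operators, after a transposition that we leave implicit, multiply it on the right. The two marginals are $\xi\xi^\dagger$ and $\xi^\dagger\xi$. In its Schmidt bases, a pure state is $\sqrt\rho$.

Let $\mathfrak A$ be the universal unital C\*-algebra generated by projective measurements $\{e^x_b\}_b$, one for each $x\in\mathcal X$. A tracial state $\tau$ on $\mathfrak A$ has a central decomposition $\tau=\int\tau_u\,\nu(du)$, where $u$ ranges over the extreme tracial states [29]. Its GNS space and von Neumann algebra decompose as

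$$L^2(\tau)=\int^\oplus L^2(\tau_u)\,\nu(du),\qquad \mathcal M=\int^\oplus\mathcal M_u\,\nu(du).$$

Each $\mathcal M_u$ is either the algebra of $d_u\times d_u$ matrices or a II$_1$ factor. In the second case we put $d_u=\infty$. Define

$$\mathsf D(\tau)=\int\log d_u\ \nu(du).$$

**Definition 4.** An *$\varepsilon$-ensemble* of length $n$ consists of a finite-dimensional state $\rho_{X^nB^nM}$, classical on $X^nB^n$, and projective measurements $\{\Pi^{i,x}_b\}_b$ on $M$, for $i\le n$ and $x\in\mathcal X$. The system $M$ contains a classical register $W$, in which the state and all these projections are block diagonal. Writing $\rho=\rho_M$, we require:

- **(E1)** $D(\rho_{X^nM}\,\|\,p_X^n\otimes\rho)\le n\varepsilon$.
- **(E2)** Measuring $\Pi^{i,X_i}$ on $M$ returns $B_i$ with error probability at most $\varepsilon$, on average over $i$.

Let $\pi_i$ be the representation of $\mathfrak A$ with $\pi_i(e^x_b)=\Pi^{i,x}_b$. The *one-round state* of the ensemble is $a\mapsto\frac1n\sum_i\operatorname{Tr}[\rho\,\pi_i(a)]$.

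**Proposition 5.** Consider a sequence of $\varepsilon$-ensembles, of arbitrary lengths, with $\varepsilon\to0$. Suppose their one-round states converge pointwise to $\tau$. Then $\tau$ is tracial, and

$$\liminf\ \tfrac1nH(M|W)\ \ge\ \mathsf D(\tau).$$

The rest of this section proves the proposition. Limits are taken along the sequence, whose index we suppress, and we may assume $\varepsilon>0$. For matrices indexed by a round $i$ and an outcome $o$, write

$$\alpha\approx\alpha'\ \text{ if }\ \frac1n\sum_{i,o}\|\alpha^i_o-\alpha'^i_o\|_2^2\to0,\qquad \alpha\approx_1\alpha'\ \text{ if }\ \frac1n\sum_{i,o}\|\alpha^i_o-\alpha'^i_o\|_1\to0 .$$

### B. Hiding a few rounds

Put $\eta=(\varepsilon+h(\varepsilon)+\varepsilon\log|\mathcal B|)^{1/2}$. Generate each $Y_i$ from $X_i$ through $p(y|x)$. Independently, declare each round *hidden* with probability $\eta$. Set $Z_i=(Y_i,\perp)$ in a hidden round, and $Z_i=(Y_i,X_i,B_i)$ otherwise.

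Let $\sigma_z$ be the subnormalized state of $M$ on the event $Z^n=z$. Given a round $i$, write $z=(z_i,v)$, where $v$ lists the other rounds, and put $\sigma_v=\sum_{z_i}\sigma_z$. The *ideal instrument* of round $i$ has the operators

$$J_{(y,x,b)}=\sqrt{p(x,y)}\ \Pi^{i,x}_b,\qquad J_{(y,\perp)}=0 .$$

**Lemma 6.** For each $x,b$, with $\Pi=\Pi^{i,x}_b$,

$$\sqrt{\sigma_z}\approx J_{z_i}\sqrt{\sigma_v},\qquad \Pi\sqrt{\sigma_v}\approx\sqrt{\sigma_v}\,\Pi,\qquad \Pi\sqrt\rho\approx\sqrt\rho\,\Pi. \tag{4}$$

*Proof.* Fix the hidden set $T$ and its complement $S$. For $i\in T$, let

$$\Delta_i=-\mathbb E\log p(X_i|Y_i)-H(X_i|Y^nX_SB_SM).$$

This is the relative entropy between the actual state and the state in which $X_i$ is redrawn from $p(\cdot|Y_i)$. By subadditivity of conditional entropy, and because $B_S$ is classical,

$$\sum_{i\in T}\Delta_i\le\Big[-\mathbb E\log p(X_T|Y_T)-H(X_T|Y^nX_SM)\Big]+H(B_S|X_SM).$$

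The bracket equals $D(\rho_{X^nY^nM}\|p^n\otimes\rho)$ minus the same divergence restricted to $X_SY^nM$. By (E1), it is at most $n\varepsilon$. By (E2) and Fano's inequality, the last term is at most $n(h(\varepsilon)+\varepsilon\log|\mathcal B|)$. So the sum is at most $n\eta^2$. Averaging over $T$ gives

$$\frac1n\sum_i\mathbb E[\Delta_i\mid i\in T]\le\eta\to0 .$$

Let $\sigma_{v,x,b}$ be the state of $M$ on the event that the other rounds show $v$, that $X_i=x$, and that $B_i=b$. Put $\sigma_{v,x}=\sum_b\sigma_{v,x,b}$. These operators do not depend on whether round $i$ is hidden. Pinsker's inequality gives, for every edge $(x,y)$,

$$\frac{\sigma_{v,x}}{p(x)}\approx_1\frac1{p(y)}\sum_{x'}p(y|x')\,\sigma_{v,x'} .$$

The right side does not involve $x$. By connectivity, the left sides for all $x$ are therefore close to one another. Hence $\sigma_{v,x}\approx_1p(x)\sigma_v$.

Fix $x$ and write $\Pi_b=\Pi^{i,x}_b$. By (E2) and the gentle measurement lemma,

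$$\sigma_{v,x,b}\approx_1\Pi_b\sigma_{v,x,b}\Pi_b\approx_1\Pi_b\sigma_{v,x}\Pi_b\approx_1p(x)\,\Pi_b\sigma_v\Pi_b .$$

Summing over $b$ shows that $\sigma_v\approx_1\tilde\sigma_v$, where $\tilde\sigma_v=\sum_b\Pi_b\sigma_v\Pi_b$ commutes with every $\Pi_b$. The Powers–Størmer inequality now gives

$$\sqrt{\sigma_v}\approx\sqrt{\tilde\sigma_v},\qquad \sqrt{\sigma_{v,x,b}}\approx\sqrt{p(x)}\ \Pi_b\sqrt{\tilde\sigma_v}.$$

For $z_i=(y,x,b)$ we have $\sigma_z=(1-\eta)p(y|x)\sigma_{v,x,b}$, and the outcomes in which round $i$ is hidden have total weight $\eta$. This proves the first two relations in (4). For the third, sum $\sigma_v\approx_1\tilde\sigma_v$ over $v$ and apply Powers–Størmer again. ∎

### C. Repeating the measurement

Let $\rho^\perp$ be the projection onto the kernel of $\rho$, and take inverses on the support. Define

$$K_z=\sqrt{\sigma_z}\,\rho^{-1/2}+\sqrt{\operatorname{Tr}\sigma_z}\ \rho^\perp ,$$

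and define $K_v$ from $\sigma_v$ in the same way. Then

$$K_z\sqrt\rho=\sqrt{\sigma_z},\qquad\sum_zK_z^\dagger K_z=1,\qquad\sum_zK_z\rho K_z^\dagger=\rho, \tag{5}$$

and likewise for $K_v$. These instruments preserve $\rho$ exactly, which is what allows us to repeat them.

Fix a number of steps $L\ge0$. For $\mathbf z=(z^1,\dots,z^L)$, put

$$K_{\mathbf z}=K_{z^L}\cdots K_{z^1},\quad K_{\mathbf v}=K_{v^L}\cdots K_{v^1},\quad J_{\mathbf z_i}=J_{z_i^L}\cdots J_{z_i^1},\quad\xi_{\mathbf v}=K_{\mathbf v}\sqrt\rho .$$

**Lemma 7.** For fixed $L$ and $a\in\mathfrak A$,

$$\pi_i(a)\,\xi_{\mathbf v}\approx\xi_{\mathbf v}\,\pi_i(a)\approx K_{\mathbf v}\,\pi_i(a)\sqrt\rho, \tag{6}$$

$$K_{\mathbf z}\sqrt\rho\approx J_{\mathbf z_i}\,\xi_{\mathbf v}. \tag{7}$$

*Proof.* Two operations preserve the relation $\approx$.

- We may multiply on the left by a $K$ with a new summed index, or on either side by a $J$ or a $\Pi$. This does not increase the summed error.
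- In a relation $A\sqrt\rho\approx A'\sqrt\rho$, we may insert new factors $K$ immediately before $\sqrt\rho$. Indeed, (5) gives $\sum_z\|(A-A')K_z\sqrt\rho\|_2^2=\|(A-A')\sqrt\rho\|_2^2$.

By (4), $\Pi K_v\sqrt\rho\approx K_v\sqrt\rho\,\Pi\approx K_v\Pi\sqrt\rho$. The two operations let us move $\Pi$ past each of the $L$ factors in turn. This proves (6) for generators. Words follow one letter at a time, as in $\Pi\Pi'\xi_{\mathbf v}\approx\Pi\xi_{\mathbf v}\Pi'\approx\xi_{\mathbf v}\Pi\Pi'$. The last relation in (6) follows from the case $L=0$. Linearity and norm density extend (6) to $\mathfrak A$.

We prove (7) by induction on $L$. With primes denoting the first $L-1$ steps,

$$K_{z^L}K_{\mathbf z'}\sqrt\rho\ \approx\ J_{z^L_i}K_{v^L}K_{\mathbf z'}\sqrt\rho\ \approx\ J_{z^L_i}K_{v^L}\,\xi_{\mathbf v'}J_{\mathbf z'_i}\ \approx\ J_{z_i^L}J_{\mathbf z'_i}\,\xi_{\mathbf v}.$$

The first step is (4) with $K_{\mathbf z'}$ inserted. The second uses the induction hypothesis and (6). The third uses (6). ∎

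Since $\sum_{\mathbf v}\xi_{\mathbf v}\xi_{\mathbf v}^\dagger=\rho$, relation (6) implies

$$\frac1n\sum_{i,\mathbf v}\big\langle\xi_{\mathbf v},\ \pi_i(a)\,\xi_{\mathbf v}\,\pi_i(a')\big\rangle\to\tau(aa'). \tag{8}$$

For $L=0$ the left side is symmetric in $a$ and $a'$. Hence $\tau$ is tracial.

### D. Dense coding

Let $\bar M$ be the left system of $\sqrt\rho$, which purifies $M$. Apply the instrument $L$ times to $\bar M$, keeping the outcomes coherently. The actual state, and its idealization for round $i$, are the unit vectors

$$\Xi=\sum_{\mathbf z}|\mathbf z\rangle\otimes K_{\mathbf z}\sqrt\rho,\qquad \Xi_i=\sum_{\mathbf z}|\mathbf z\rangle\otimes J_{\mathbf z_i}\xi_{\mathbf v}. \tag{9}$$

By (7), $\frac1n\sum_i\|\Xi-\Xi_i\|^2\to0$. We call the register holding $\mathbf z_i$ the *record* of round $i$.

Identify $\mathcal B$ with $\mathbb Z_m$, and define unitaries $s_x=\sum_be^{2\pi\mathrm ib/m}e^x_b$ in $\mathfrak A$. Measure $W$. Then measure every record, reading the entries $b$ in the Fourier basis and all other entries in the standard basis. Let $\Gamma_i$ be the outcome for round $i$.

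By (5), given $W$, the systems $\bar M$ and $M$ have the same marginal in $\Xi$. Therefore

$$2H(M|W)\ge H(\bar MM|W)\ge I(\Gamma^n;\bar MM|W)=\sum_iI(\Gamma_i;\bar MM|W\Gamma^{i-1}). \tag{10}$$

The alphabet of $\Gamma_i$ is fixed. By the AFW inequality, we may evaluate the $i$th term on $\Xi_i$, at a total cost of $n\cdot o(1)$.

In $\Xi_i$, each step applies $\pi_i(s_x^k)$ to $\bar M$, with $x\sim p_X$ and $k$ uniform on $\mathbb Z_m$. These choices are independent of one another and of $(W,\Gamma^{i-1})$. So the $i$th term is at least $I(\Gamma_i;\bar MM)$.

Let $\zeta_i$ be the state $\sum_{\mathbf v}|\xi_{\mathbf v}\rangle\langle\xi_{\mathbf v}|$, dephased in $W$. Let $s_\Gamma$ be the product of the $L$ unitaries. One step, or its inverse, acts on average as the channel

$$\Lambda(\cdot)=\sum_{x,b}p(x)\,e^x_b(\cdot)\,e^x_b ,$$

applied to $\bar M$ through $\pi_i$. Unitary invariance and convexity of relative entropy give

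$$I(\Gamma_i;\bar MM)=\mathbb E\,D\big(\zeta_i\,\big\|\,s_\Gamma^\dagger\Lambda^L(\zeta_i)s_\Gamma\big)\ \ge\ D\big(\zeta_i\,\|\,\Lambda^{2L}(\zeta_i)\big). \tag{11}$$

For every $\Theta>0$, measuring in the eigenbasis of $\Theta$ shows that

$$D(\zeta\|\zeta')\ge\operatorname{Tr}[\zeta\log\Theta]-\log\operatorname{Tr}[\zeta'\Theta].$$

Take a fixed positive invertible $\Theta\in\mathfrak A\otimes_{\max}\mathfrak A^{\rm op}$, acting through $\pi_i$ by left and right multiplication. This action commutes with the measurement of $W$. Average over $i$, use concavity of the logarithm, and pass to the limit by (8). From (10) and (11) we get

$$2\liminf\tfrac1nH(M|W)\ \ge\ \langle 1,(\log\Theta)1\rangle-\log\mathbb E\langle s,\Theta s\rangle . \tag{12}$$

Here the inner products are in $L^2(\tau)$, and $s$ is a product of $2L$ independent random steps.

By Kaplansky's density theorem, applied to $\log\Theta$, inequality (12) extends to the von Neumann algebra generated by left and right multiplication. That algebra is the commutant of the center of $\mathcal M$, so it contains all decomposable operators. For an integer $N$ we may therefore choose

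$$\Theta_u=\min(d_u,N)^2\,\Omega_u+\tfrac1N(1-\Omega_u),$$

where $\Omega_u$ projects onto the vector $1\in L^2(\tau_u)$. The right side of (12) is then at least

$$2\int\log\min(d_u,N)\,d\nu-\log\Big(\frac1N+\int\min(d_u,N)^2\ \mathbb E|\tau_u(s)|^2\,d\nu\Big). \tag{13}$$

We claim that $\mathbb E|\tau_u(s)|^2\to d_u^{-2}$ as $L\to\infty$. This expectation equals $\operatorname{Tr}[\Omega_u\Lambda^{2L}(\Omega_u)]$. On the Hilbert–Schmidt operators of $L^2(\tau_u)$, the map $\Lambda$ is an average of orthogonal projections. Its powers converge strongly to the projection onto the operators that commute with left multiplication.

- If $d_u<\infty$, this projection sends $\Omega_u$ to $d_u^{-2}$ times the identity.
- If $d_u=\infty$, the commutant is a II$_1$ factor. It contains no nonzero compact operator, so the projection is zero.

This proves the claim. By dominated convergence, the argument of the last logarithm in (13) has limit at most $1+1/N$. Letting $N\to\infty$ proves Proposition 5. ∎

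### E. The limiting correlation

**Lemma 8.** In the setting of Proposition 5, suppose $\mathsf D(\tau)<\infty$. Let $\{G^{i,y}_c\}_c$ be POVMs on $M$ with

$$\frac1n\sum_i\operatorname{Tr}\big[\Pi^{i,x}_b\sqrt\rho\,G^{i,y}_c\sqrt\rho\big]\to P(b,c|x,y).$$

Then there are POVMs $\{g^y_c\}_c$ in $\mathcal M$ such that, along a subsequence,

$$\frac1n\sum_i\operatorname{Tr}\big[\pi_i(a)\sqrt\rho\,G^{i,y}_c\sqrt\rho\big]\to\tau(a\,g^y_c)\qquad\text{for all }a\in\mathfrak A. \tag{14}$$

Moreover, $P=\int P_u\,d\nu$ with $P_u(b,c|x,y)=\tau_u(e^x_b\,g^y_c(u))$. Almost every $P_u$ is realized by a maximally entangled state of dimension $d_u$, with projective measurements for Bob.

*Proof.* By weak\* compactness, the left side of (14) converges along a subsequence. The limits are positive functionals, and they sum over $c$ to $\tau$. The Radon–Nikodym theorem for traces gives the operators $g^y_c$. Since $\mathsf D(\tau)<\infty$, almost every $\tau_u$ is a normalized matrix trace, which gives the last assertion. ∎

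## V. Broadcast Analysis

We now prove Theorem 1.

### A. Achievability proof

Fix a decomposition satisfying (2) and (3), and put $I=I(U;BC|XY)=I(U;XYBC)$. Draw $2^{\lceil n(I+\delta)\rceil}$ codewords $u^n$ with i.i.d. entries distributed as $U$.

Pass a uniformly chosen codeword through the memoryless channel $u\mapsto pP_u$. The soft covering lemma [3], [30] says that, since the codebook rate exceeds $I$, the expected distance of the output law from $(pP)^{\otimes n}$ tends to zero. By the law of large numbers, so does the expected fraction of codewords with $\sum_i\log d_{u_i}>n(\mathbb E\log d_U+\delta)$. Fix a codebook for which both quantities are small.

The parties take $\lfloor n\min(R_0,I)\rfloor$ bits of the codeword index from the CR. Alice draws the remaining bits and sends them to both receivers as basis states. She also sends the product of the states for $P_{u_1},\dots,P_{u_n}$, in registers of $\lceil n(\mathbb E\log d_U+\delta)\rceil$ qubits. If this product does not fit, she sends an arbitrary state. The receivers play $P_{u_i}$ in round $i$.

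The error tends to zero, and each link has rate $\mathbb E\log d_U+(I-R_0)^++2\delta+O(1/n)$. ∎

### B. Converse proof: the first constraint

*Normal form.* Let $Q=\min(Q_1,Q_2)$. Give a purification of each $\rho^w$ to the receiver with the larger system. The resulting pure state has Schmidt rank at most $2^{nQ}$. Dilate all measurements to projective ones, and pad the two spaces to equal dimension. Finally, let both receivers hold $W$ coherently.

The state is now $\sqrt\rho$, with $\rho=\bigoplus_w\Pr(w)\rho_w$, and all measurements are block diagonal in $W$. Charlie's whole system $M$ satisfies

$$H(M|W)\le nQ,\qquad H(M)\le n(Q+R_0). \tag{15}$$

We need one matrix inequality. For Hermitian $F$ and $f$,

$$\|F\sqrt\rho-\sqrt\rho F\|_2^2\le2\,\|F\sqrt\rho-\sqrt\rho f\|_2^2. \tag{16}$$

To see this, write $\sqrt\rho=\operatorname{diag}(\lambda_j)$ and $A=F\sqrt\rho-\sqrt\rho f$. Then $(\lambda_k^2-\lambda_j^2)F_{jk}=\lambda_kA_{jk}-\lambda_j(A^\dagger)_{jk}$. Hence $|(\lambda_k-\lambda_j)F_{jk}|^2\le|A_{jk}|^2+|A_{kj}|^2$, and summing gives (16).

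**Lemma 9.** Consider a sequence of codes in normal form whose one-round correlations, averaged over the rounds, converge to a predictable $P$. Suppose $\limsup\frac1nH(M|W)\le Q<\infty$. Then the states $\rho_{X^nB^nM}$ after Bob's measurement, with suitable projections, are $\varepsilon$-ensembles with $\varepsilon\to0$. Along a subsequence Lemma 8 applies, and

$$P=\int P_u\,d\nu,\qquad \int\log d_u\,d\nu\le Q.$$

*Proof.* Let $F^{i,x^n}_b$ and $G^{i,y^n}_c$ be the projections for the $i$th answers. Fixing $i$ and the other questions $(x_{-i},y_{-i})$ gives a one-round strategy. The direct sum of these strategies, weighted by their probabilities, realizes the averaged correlation. By (1),

$$\frac1n\sum_i\mathbb E\,\big\|F^{i,(x,X_{-i})}_b\sqrt\rho-\sqrt\rho\,f^{i,Y_{-i}}_{x,b}\big\|_2^2\to0, \tag{17}$$

where $f^{i,Y_{-i}}_{x,b}$ is Hermitian and does not depend on $X_{-i}$.

A connected $p$ has maximal correlation $\mu<1$, and its tensor powers have the same maximal correlation [31]. So any vector-valued functions $\alpha,\alpha'$ satisfy

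$$\mathbb E\|\alpha(X_{-i})-\alpha'(Y_{-i})\|^2\ge(1-\mu^2)\operatorname{Var}\alpha(X_{-i}).$$

By (17), the variances of $F^{i,(x,X_{-i})}_b\sqrt\rho$ therefore tend to zero on average over $i$. We can thus fix values $x^*_{-i}$ such that the projections $\Pi^{i,x}_b=F^{i,(x,x^*_{-i})}_b$ satisfy

$$\frac1n\sum_{i,x,b}\mathbb E\,\big\|\big(F^{i,(x,X_{-i})}_b-\Pi^{i,x}_b\big)\sqrt\rho\big\|_2^2\to0. \tag{18}$$

The questions are independent of $M$, so (E1) holds with zero on the right. The error in (E2) is the mean of $\sum_b\|F^{i,X^n}_b\sqrt\rho\,(1-\Pi^{i,X_i}_b)\|_2^2$. By (16), (17) and the adjoint of (18), we may replace $F_b\sqrt\rho$ first by $\sqrt\rho F_b$ and then by $\sqrt\rho\,\Pi_b$. So this error tends to zero.

Pass to a subsequence on which the one-round states converge to some $\tau$. Proposition 5 gives $\mathsf D(\tau)\le Q$. By (18), the hypothesis of Lemma 8 holds with $G^{i,y}_c=\mathbb E\,G^{i,(y,Y_{-i})}_c$. ∎

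An achievable triple gives a sequence of codes with vanishing error that satisfy (15) up to $o(n)$. Lemma 9 yields a mixture $\nu$ satisfying (2). We keep this sequence and show that the same mixture satisfies (3).

### C. Converse proof: the second constraint

We will estimate the label $u$ in every round. The estimates must carry entropy at least $nI(U;BC|XY)$. Conditioning on them still leaves entropy $n\mathsf D(\tau)$ in $M$.

Fix $\theta>0$ and let $U\sim\nu$. Partition the set of correlations into finitely many small cells, and let $\kappa(u)$ be the cell containing $P_u$. By uniform continuity of $\mathsf H$, we can choose the cells so that

$$H(BC|XY,\kappa(U))\le\int\mathsf H(P_u)\,d\nu+\theta\qquad\text{when }(X,Y,B,C)\sim pP_U. \tag{19}$$

**Lemma 10.** Apply the ideal instrument $\{\sqrt{p(x,y)}\,e^x_b\}$ coherently $L$ times to the maximally mixed state of $\mathcal M_U$. For every $\delta>0$ there are an $L$ and a measurement on steps $2,\dots,L$ of the record whose outcome equals $\kappa(U)$ with probability at least $1-\delta$.

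*Proof.* Measure each step of the record, after the first, with a fixed informationally complete POVM. Given $u$, the outcome process is stationary, because the instrument preserves the maximally mixed state. It is also mixing, because $\Lambda^l(a)\to\tau_u(a)1$ in the matrix algebra $\mathcal M_u$.

The block probabilities of this process determine the density matrix of every finite part of the record. The entries of these matrices in turn determine $\tau_u$ on all words in the generators. By the ergodic theorem, the block probabilities are almost sure limits of empirical frequencies. So $U$ is almost surely a measurable function of the outcome process. By martingale convergence, a finite initial segment determines $\kappa(U)$ with error at most $\delta$. ∎

Let $t_{z,\hat u}\in\mathfrak A$ be the POVM element for the event that the first step gives $z=(y,x,b)$ and the estimate is $\hat u$. Then $\sum_{\hat u}t_{z,\hat u}=p(x,y)e^x_b$. Put $t_{\hat u}=\sum_zt_{z,\hat u}$.

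Now take the state $\Xi$ of (9), built from the ensemble of Lemma 9. Read the first step of every record in the standard basis, obtaining $Z^n$. Apply the measurement of Lemma 10 to the rest of each record, obtaining $\hat U^n$. By (5), $(Z^n,M)$ has exactly the same joint state as in the code.

By (6) and (7), the statistics of round $i$ may be computed with $K_{\mathbf v}J_{\mathbf z_i}\sqrt\rho$ in place of $K_{\mathbf z}\sqrt\rho$. The questions are independent of $M$, so the sum of $K_{\mathbf v}^\dagger K_{\mathbf v}$ over all $\mathbf v$ whose first step contains $y_{-i}$ is $p(y_{-i})1$. Consequently, the state of $M$ on the event $\{Z_i=z,\ \hat U_i=\hat u,\ Y_{-i}=y_{-i}\}$ is

$$\approx_1\ p(y_{-i})\,\sqrt\rho\ \pi_i(t_{z,\hat u})\sqrt\rho . \tag{20}$$

We draw three consequences. Below, $o_\delta(1)$ denotes a quantity that vanishes as $\delta\to0$ for fixed $\theta$.

**(i) The estimates are almost determined by $M$.** Guess $\hat U_i$ by measuring $\{\pi_i(t_{\hat u})\}$ on $M$. By (20) and (8), the average success probability tends to

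$$\sum_{\hat u}\tau(t_{\hat u}^2)\ \ge\ \int\tau_u(t_{\kappa(u)})^2\,d\nu\ \ge\ (1-\delta)^2 .$$

Fano's inequality gives

$$\limsup\tfrac1nH(\hat U^n|M)\le o_\delta(1). \tag{21}$$

**(ii) The estimates have large entropy.** Let Charlie measure $M$ with the questions $Y^n$. Then $(Z^n,C^n)$ has the same law as in the code. Fill in the hidden pairs $(X_i,B_i)$ from their conditional law in the code given $(Z^n,C^n)$. The questions and answers then have the law $\widehat P$.

By (20) and (14), the law of $(X_i,Y_i,B_i,C_i,\hat U_i)$, averaged over $i$, tends to $\int\tau_u(t_{z,\hat u}\,g^y_c(u))\,d\nu$. In this limit, $(X,Y,B,C)\sim pP_U$, and $\hat U=\kappa(U)$ except with probability $\delta$. Furthermore,

$$H(\hat U^n)\ge I(\hat U^n;B^nC^n|X^nY^n)\ge H(B^nC^n|X^nY^n)-\sum_iH(B_iC_i|X_iY_i\hat U_i).$$

The first entropy on the right is $n\mathsf H(P)-o(n)$, by Definition 2 and the AFW inequality. Concavity of conditional entropy and (19) bound the sum. Thus

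$$\liminf\tfrac1nH(\hat U^n)\ \ge\ I(U;BC|XY)-\theta-o_\delta(1). \tag{22}$$

**(iii) Conditioning on the estimates gives another ensemble.** Leave $M$ unmeasured. In each hidden round, draw $X_i$ from $p(\cdot|Y_i)$ and set $B_i=0$. Then $X^n\sim p_X^n$ is independent of $M$.

Regard $M\hat U^n$ as the quantum system of a new ensemble, with classical register $\hat U^n$ and the same projections. Its one-round state is unchanged. Its error in (E2) grows by at most $\eta$. Its divergence in (E1) is

$$I(X^n;\hat U^n|M)\le H(\hat U^n|M).$$

Let $\delta$ tend to zero slowly enough along the sequence that (21) and (22) hold with the $o_\delta(1)$ terms removed. Proposition 5 applies to the new ensembles and gives $\liminf\frac1nH(M|\hat U^n)\ge\mathsf D(\tau)$. Finally,

$$H(M)=H(M|\hat U^n)+H(\hat U^n)-H(\hat U^n|M).$$

Combining this with (15), (21) and (22) gives

$$Q+R_0\ge\mathsf D(\tau)+I(U;BC|XY)-\theta .$$

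Let $\theta\to0$, and use Remark 1 to make the mixture countable. Theorem 1 follows. ∎

## VI. Game Analysis

### A. Proof of Theorem 2

If $d^*<\infty$, playing each round separately gives $Q(\gamma)\le\log d^*$.

For the converse, suppose that codes of rate at most $Q<\infty$ have winning probabilities tending to $\omega^*$. Along a subsequence, their averaged correlations converge to an optimal $P$, which is predictable. Lemma 9 gives $P=\int P_u\,d\nu$ with $\int\log d_u\,d\nu\le Q$. Since $P$ is optimal, almost every $P_u$ is optimal. Hence $d_u\ge d^*$ almost everywhere, and $Q\ge\log d^*$.

For the entanglement of formation, include in $W$ the index of an optimal pure-state decomposition of the shared state. The cost then equals $\frac1nH(M|W)$, which is the quantity that Lemma 9 uses. ∎

### B. Proof of Theorem 3

Suppose the statement fails for some $Q<\log d^*$. Then there is a sequence of codes, with $\varepsilon\to0$, that win a fraction at least $\omega^*-\varepsilon$ of the rounds with probability above $2^{-\varepsilon n}$. Repeating each code independently, we may assume $n\ge\varepsilon^{-2}$. Fix the best value of $W$ and pass to the normal form.

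*Step 1: Conditioning on a short transcript.* Sample $\ell=\lceil\sqrt\varepsilon\,n\rceil$ rounds independently and uniformly. Let the transcript $r$ list their indices, questions and answers. Let $q_r$ be its probability given the indices. Call $r$ *promising* if its winning fraction is at least $\omega^*-\varepsilon-\varepsilon^{1/8}$ and

$$q_r\ge2^{-2\varepsilon n}\big(|\mathcal X||\mathcal Y||\mathcal B||\mathcal C|\big)^{-\ell}.$$

By Hoeffding's inequality, the sampled and true winning fractions differ by more than $\varepsilon^{1/8}$ with probability at most $2e^{-2\varepsilon^{3/4}n}$. Transcripts that violate the bound on $q_r$ have total probability at most $2^{-2\varepsilon n}$. Both quantities are $o(2^{-\varepsilon n})$.

So the transcript is promising with probability at least $(1-o(1))2^{-\varepsilon n}$. Given this event, the expected true winning fraction is at least $\omega^*-o(1)$. Fix one promising $r$ with the same property. It satisfies $\log(1/q_r)=o(n)$.

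*Step 2: An ensemble.* Because the questions are independent, each player can generate his own in a local superposition. This does not change the Schmidt rank. Each player then performs one projective measurement, whose outcome is his questions together with his answers. Write $[\mathcal E]$ for the projection of an event $\mathcal E$.

The transcript $r$ is an event of Bob's intersected with an event of Charlie's. Let $\Phi$ be the normalized state after these two projections. Its Schmidt rank is at most $2^{nQ}$.

Let $M$ be Charlie's whole system, and let $\rho_{X^nB^nM}$ result from Bob's measurement on $\Phi$. Omitting Bob's projection can only increase the subnormalized state of $X^nM$. Hence $\rho_{X^nM}\le q_r^{-1}\,p_X^n\otimes\sigma$ for some state $\sigma$. It follows that

$$\sum_iD(\rho_{X_iM}\|p_X\otimes\rho)\le D(\rho_{X^nM}\|p_X^n\otimes\rho)\le\log\frac1{q_r}=o(n). \tag{23}$$

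This gives (E1).

*Step 3: One-round strategies.* By (23), Pinsker's inequality and Uhlmann's theorem, there are unitaries $A_{i,x}$ on Bob's side such that

$$[X_i=x]\,\Phi\approx\sqrt{p(x)}\,A_{i,x}\Phi .$$

By symmetry, there are such unitaries $A'_{i,y}$ on Charlie's side. Operators on different sides commute, so

$$[X_i=x][Y_i=y]\,\Phi\approx\sqrt{p(x)p(y)}\ (A_{i,x}\otimes A'_{i,y})\,\Phi .$$

Define

$$\Pi^{i,x}_b=A_{i,x}^\dagger[B_i=b]A_{i,x},\qquad G^{i,y}_c=A'^{\dagger}_{i,y}[C_i=c]A'_{i,y}.$$

On the state $\Phi$, these measurements reproduce the law of round $i$ given $r$, up to an error that vanishes on average over $i$. Along a subsequence, their averaged correlation therefore converges to an optimal $P$.

Write $\Phi=\sqrt\rho$. Apply (1) to the direct sum over $i$ of these strategies, and then apply (16). This gives $\Pi^{i,x}_b\sqrt\rho\approx\sqrt\rho\,\Pi^{i,x}_b$. Hence

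$$[X_i=x,\,B_i=b]\sqrt\rho\ \approx\ \sqrt{p(x)}\,A_{i,x}\sqrt\rho\ \Pi^{i,x}_b .$$

Multiplying on the right by $1-\Pi^{i,x}_b$ gives (E2).

Pass to a subsequence on which the one-round states converge. Proposition 5, with $W$ trivial, and Lemma 8 give $P=\int P_u\,d\nu$ with $\int\log d_u\,d\nu\le Q$. Almost every $P_u$ is optimal, so $Q\ge\log d^*$. This is a contradiction. ∎

## VII. Summary and Discussion

### A. Summary

For predictable correlations with connected questions, the cost of broadcast coordination has two parts. The average log-dimension of the component strategies must be paid in qubits. The information term can be paid in either qubits or common randomness. For predictable games, the amortized cost of approaching the quantum value equals the cost of one optimal round. The formulas involve a single round, yet the rates are uncomputable, because the dimensions in them have no computable bound.

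### B. Open questions

The converse uses predictability to show that the answers in other rounds reveal almost nothing about the question in a typical round. Correlations that lack this property are not covered. We also do not determine $Q(\gamma)$ at a fixed $\gamma<\omega^*$, and the compactness argument gives no explicit speed of convergence in Theorem 2. Finally, Theorem 3 requires independent questions. Whether it holds for every connected distribution remains open.
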